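# Social Optima with a Disputed Weight in Hierarchical Mean Field Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the leader-follower mean field linear quadratic team of Huang, Wang and Xie when its members disagree about the weight of the leader in the social cost. The leader and the $N$ followers announce decentralized open-loop strategies one after another, and each minimizes his own version of the social cost. The costs satisfy the standard definiteness conditions. The followers' weights are private, i.i.d. and confined to a compact subinterval of $(0,\infty)$, with mean $\bar\alpha$ and standard deviation $\sigma>0$. We prove that, up to $O(1/N)$, the equilibrium costs are given by the optimal cost of a unanimous team, continued analytically to the *complex* weight $\zeta=\bar\alpha+\mathrm i\sigma$. Measure the social cost with the leader's own weight $\alpha_0$. Over all coefficients, dimensions and horizons, the worst limiting ratio of equilibrium cost to optimal cost is exactly $(\alpha_0+|\zeta|)^2/(2\alpha_0(\bar\alpha+|\zeta|))$, which is less than $2$ when $\alpha_0=|\zeta|$. If $\alpha_0$ lies in the same interval as the followers' weights, the ratio is also bounded uniformly in $N$ and in the model. If the followers announce simultaneously instead, the worst ratio grows at least linearly in $N$.

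## Introduction

In a mean field team, many weakly coupled agents minimize one social cost. For linear quadratic (LQ) models, asymptotically optimal decentralized strategies were constructed in [12, 2], a major player was added in [13], and the optimality loss was sharpened in [14]. Populations that mix cooperative and selfish motives are studied in [5].

Leader-follower mean field problems add an order of play. The followers may compete [17] or cooperate with one another [7, 19]. In the model of Huang, Wang and Xie [11], the leader cooperates as well. He announces first, and everybody minimizes $\alpha N\mathcal J_0+\sum_i\mathcal J_i$, where $\alpha>0$ is a free parameter. When all members use the same $\alpha$, successive minimization is joint minimization, so the order of play does not affect the outcome. But nothing in the model singles out a value of $\alpha$. We therefore ask: *what does an order of announcements achieve when the members disagree about $\alpha$?*

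The closest work that we know on long orders of play concerns other games. Stackelberg oligopolies with many levels, in which each firm chooses a scalar quantity, are analyzed in [1, 9, 3]. The computation of equilibria for general hierarchies is treated in [15]. Paes Leme, Syrgkanis and Tardos [18] introduced the sequential price of anarchy and showed that sequential play can be far more efficient than simultaneous play. That price can nevertheless grow linearly with the number of players [6]. The mean field Stackelberg models cited above have two levels.

In this paper, we keep the dynamics, costs and information structure of [11], give each member his own weight, and let all $N+1$ members announce in turn. Under assumptions (A1)–(A4) below, the contributions are as follows.

- The equilibrium is identified up to $O(1/N)$ (Theorem 5.2). Followers whose weights have mean $\bar\alpha$ and standard deviation $\sigma$ are described by a unanimous team with weight $\zeta=\bar\alpha+\mathrm i\sigma$. The limiting strategies come from a complex consistency condition system (CC system), which is uniquely solvable on every horizon.
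- The worst limiting loss from disagreement is found exactly (Theorem 5.3). If all weights, including the leader's, lie in $[\ell,(1+\varepsilon)\ell]$, we also bound the loss factor by a function of $\varepsilon$ alone, of the form $1+\varepsilon^2/4+O(\varepsilon^3)$. This bound holds for every $N$ and every model.
- The order of play is essential (Theorem 5.4). With simultaneous announcements and any $\sigma>0$, scalar models already lose a factor at least proportional to $\sigma^2N$.

Several tools are borrowed. The splitting into averages and deviations is standard [2]. Spectral representation of a quadratic minimum as a function of a weight is familiar from composite media [8], and Riccati maps are treated as linear fractional maps in [4]. Lemma 2.1(iii) is a form of the Kantorovich–Wielandt inequality [10]. Proposition 5.1 replaces one follower at a time, as in Lindeberg's method [16]. To our knowledge, the complex weight and the resulting bounds are new.

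As an illustration, consider a head office and its divisions. All want the firm to do well, but they value the targets of the head office differently. Our results compare circulating the divisional plans in turn with collecting them in sealed envelopes.

Section 1 states the problem. Sections 2 and 3 treat the followers and the leader, and Section 4 solves the CC systems. Section 5 contains the main theorems, Section 6 gives an example, and Section 7 concludes.

*Notation*: $\|x\|_S^2=x^TSx$. We write $\mathbb E$ for expectation over initial states and noises, and $\mathbf E$ for expectation over weights. The constant $K$, and the constants in $O(\cdot)$ as $N\to\infty$, may depend on the model, on the law of the weights and on any fixed weight. They do not depend on $N$, on the follower or on the controls. Inner products and quadratic forms are extended to complex arguments *without conjugation*.

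## 1. Problem formulation

On $[0,T]$, the states $x_0,x_i\in\mathbb R^n$ of the leader and the followers satisfy
$$
\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0x^{(N)}]dt+D_0dW_0, & x_0(0)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Cx^{(N)}+Fx_0]dt+DdW_i, & x_i(0)&=\xi_i,
\end{aligned}\tag{1}
$$
where $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$ and the $W_i$ are standard $d$-dimensional Brownian motions. For $0\le i\le N$, let $\mathcal G^i_t$ be the completion of $\sigma(\xi_0,\xi_i,W_0(s),W_i(s),s\le t)$. Let $\mathcal U_i$ be the space of square integrable $\mathcal G^i_t$-progressive $\mathbb R^m$-valued processes, and put $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$. The individual costs are
$$
\mathcal J_0=\mathbb E\Big\{\int_0^T\big[\|x_0-\Theta_0x^{(N)}-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\big]dt+\|x_0(T)-\hat\Theta_0x^{(N)}(T)-\hat\eta_0\|_{G_0}^2\Big\},\tag{2}
$$
$$
\begin{aligned}
\mathcal J_i=\mathbb E\Big\{&\int_0^T\big[\|x_i-\Theta x^{(N)}-\Theta_1x_0-\eta\|_{Q}^2+\|u_i\|_{R}^2\big]dt\\
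&+\|x_i(T)-\hat\Theta x^{(N)}(T)-\hat\Theta_1x_0(T)-\hat\eta\|_{G}^2\Big\}.
\end{aligned}\tag{3}
$$
The social cost with weight $a$ is $\mathcal J^a_{soc}=aN\mathcal J_0+\sum_{i=1}^N\mathcal J_i$.

**(A1)** The coefficients are deterministic and do not depend on $N$. The matrices are bounded and measurable, and $\eta_0,\eta\in L^2(0,T;\mathbb R^n)$.

**(A2)** All the $\xi_i$ and $W_i$, $i\ge0$, are mutually independent. The $\xi_i$ are square integrable, and $\xi_1,\xi_2,\dots$ have a common law with mean $\hat\xi$.

**(A3)** $Q_0,Q,G_0,G\ge0$ and $R_0,R\ge\delta I$ for some $\delta>0$.

**(A4)** The leader's weight $\alpha_0>0$ is a constant. The followers' weights $\alpha_1,\alpha_2,\dots$ are i.i.d. and independent of the initial states and noises. They take values in $[\ell,L]\subset(0,\infty)$ and have mean $\bar\alpha$ and variance $\sigma^2>0$. Their law is public, but only follower $i$ knows $\alpha_i$.

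A *model* is any choice of dimensions, horizon, coefficients and initial laws satisfying (A1)–(A3).

Before time $0$, the members announce their strategies in the order $0,1,\dots,N$. An announcement is a plan, that is, an element of $\mathcal U_i$. It reveals no realized noise, so the controls remain decentralized.

**Problem 1.1.** Find Borel maps $\mathcal M_i:[\ell,L]\times\mathcal U_0\times\dots\times\mathcal U_{i-1}\to\mathcal U_i$ and a control $u_0^N\in\mathcal U_0$ with the following properties.

1. For all $i$, $\alpha$ and $u_0,\dots,u_{i-1}$, the control $\mathcal M_i(\alpha,u_0,\dots,u_{i-1})$ minimizes $\mathbf E\mathcal J^\alpha_{soc}$ over $u_i$, when each $j>i$ announces $\mathcal M_j(\alpha_j,u_0,\dots,u_{j-1})$.
2. The control $u_0^N$ minimizes $\mathbf E\mathcal J_{soc}^{\alpha_0}$ when all followers respond in this way.

Given the earlier announcements, the earlier weights do not enter a follower's cost. Beliefs about them are therefore irrelevant.

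For a given $u_0$, we compare the cost under the followers' responses with the decentralized optimum:
$$
V_N(a;u_0)=a\,\mathbf E\mathcal J_0+\frac1N\sum_{i=1}^N\mathbf E\mathcal J_i,\qquad V_N^*(a;u_0)=\frac1N\inf_{u\in\mathcal U}\mathcal J^a_{soc}(u_0;u).
$$
The first function is affine in $a$, so it is also defined for complex $a$. Put
$$
\zeta=\bar\alpha+\mathrm i\sigma,\qquad \varepsilon=\frac{L-\ell}{\ell},\qquad h=\frac1N .
$$
The key property of $\zeta$ is that $\mathbf E(\alpha_1-\zeta)^2=0$.

A complex number, vector or operator $w$ can be written uniquely as $w'+\zeta w''$ with $w',w''$ real. For real $a$, define
$$
[w]_a=w'+aw''=\operatorname{Re}w+\frac{a-\bar\alpha}{\sigma}\operatorname{Im}w.\tag{4}
$$
Thus $V_N(a;u_0)=[V_N(\zeta;u_0)]_a$. For numbers, $|[w]_a|\le|\zeta-a|\,|w|/\sigma$.

## 2. The hierarchical LQ control problem for the $N$ followers

Assumptions (A1)–(A4) are in force in Sections 2–4.

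### 2.1. Decomposition of the social cost

Let $H=\mathcal U_0$, and let $H_i$ be the $L^2$-orthogonal complement of $H$ in $\mathcal U_i$. Write $u_i=v_i+w_i$ with $v_i\in H$ and $w_i\in H_i$. Set
$$
\mathbf A=\begin{pmatrix}A_0&C_0\\F&A+C\end{pmatrix},\quad \mathbf B_0=\begin{pmatrix}B_0\\0\end{pmatrix},\quad \mathbf B=\begin{pmatrix}0\\B\end{pmatrix},\quad \mathbf D=\begin{pmatrix}D_0\\0\end{pmatrix}.
$$
Let $\Gamma_0=(I,-\Theta_0)$ and $\Gamma_1=(-\Theta_1,I-\Theta)$, and define $\hat\Gamma_0,\hat\Gamma_1$ in the same way from the terminal coefficients. For $u_0,v\in H$, let
$$
d\mathbf x=(\mathbf A\mathbf x+\mathbf B_0u_0+\mathbf Bv)dt+\mathbf DdW_0,\qquad \mathbf x(0)=(\xi_0,\hat\xi),\tag{5}
$$
$$
\begin{aligned}
\Phi_0(u_0,v)&=\mathbb E\Big\{\int_0^T\big[\|\Gamma_0\mathbf x-\eta_0\|^2_{Q_0}+\|u_0\|^2_{R_0}\big]dt+\|\hat\Gamma_0\mathbf x(T)-\hat\eta_0\|^2_{G_0}\Big\},\\
\Phi_1(u_0,v)&=\mathbb E\Big\{\int_0^T\big[\|\Gamma_1\mathbf x-\eta\|^2_{Q}+\|v\|^2_{R}\big]dt+\|\hat\Gamma_1\mathbf x(T)-\hat\eta\|^2_{G}\Big\}.
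\end{aligned}
$$
We give $H$ the inner product $(\cdot,\cdot)$ defined by
$$
|v|^2=\mathbb E\Big\{\int_0^T\big[\|y\|_Q^2+\|v\|_R^2\big]dt+\|y(T)\|_G^2\Big\},\qquad dy=(Ay+Bv)dt,\quad y(0)=0.\tag{6}
$$
This norm is equivalent to the $L^2$ norm. For $w\in H_i$, let $\mathcal I_i(w)$ be the cost in (6) with $(y,v)$ replaced by $(y_i,w)$, where
$$
dy_i=(Ay_i+Bw)dt+DdW_i,\qquad y_i(0)=\xi_i-\hat\xi .
$$
Let $w_i^*$ be its minimizer. The minimum $c_*\ge0$ does not depend on $i$.

**Lemma 2.1.** *There are continuous quadratic functionals $\mathcal I_i^a$ on $H_i$, depending on $N$ and affine in $a$, with the following properties. For $a\ge0$ they are nonnegative and uniformly convex, with minimizers $w_i(a)$.*

*(i) With $v^{(N)}=h\sum_iv_i$,*
$$
h\mathcal J^a_{soc}=a\Phi_0(u_0,v^{(N)})+\Phi_1(u_0,v^{(N)})+h\sum_{i}|v_i-v^{(N)}|^2+h\sum_i\mathcal I_i^a(w_i).\tag{7}
$$

*(ii) For fixed $a\ge0$, uniformly in $\alpha\in[\ell,L]$,*
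$$
w_i(\alpha)=w_i^*+O(h),\qquad \mathcal I_i^a(w_i(\alpha))=c_*+O(h),\qquad \min\mathcal I_i^a=c_*+O(h).
$$

*(iii) For $a,\alpha\in[\ell,L]$, we have $\mathcal I_i^a(w_i(\alpha))\le(1+\varepsilon^2/4)\min\mathcal I_i^a$.*

*Proof.* See Appendix A. ∎

### 2.2. Backward induction along the hierarchy

Let $\mathbb X=H\times H\times\mathbb R$, with the product inner product. For complex $X$ we put $|X|^2=(X,\bar X)$. Let $\mathsf Ev=(0,v,0)$ and $\mathsf S=\mathsf E\mathsf E^*$. There are bounded self-adjoint operators $\mathcal P\ge0$ and $\mathcal Q$, independent of $N$, such that
$$
(\mathcal PX,X)=\Phi_0(u_0,s),\qquad(\mathcal QX,X)=\Phi_1(u_0,s)-|s|^2\qquad\text{for }X=(u_0,s,1).
$$
The operator $\mathcal Q$ may be indefinite. However, $R\ge\delta I$ gives $I+\mathsf E^*\mathcal Q\mathsf E\ge cI$ for some $c\in(0,1]$.

Put $X_i=(u_0,s_i,1)$, where $s_i=h\sum_{1\le j\le i}v_j$. Then $X_i=X_{i-1}+h\mathsf Ev_i$, and the first three terms on the right of (7) add up to
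$$
((a\mathcal P+\mathcal Q)X_N,X_N)+h\sum_i|v_i|^2 .
$$
This is an LQ problem in which rank plays the role of time.

Define $\mathcal F_t(\mathsf Z)=\mathsf Z(I+t\mathsf S\mathsf Z)^{-1}$. If $\mathsf Z$ is symmetric for the bilinear form $(\cdot,\cdot)$, so is $\mathcal F_t(\mathsf Z)$. For symmetric $\mathsf Z,\mathsf Z'$, whenever the inverses exist, direct multiplication gives
$$
(I+t\mathsf S\mathcal F_{t'}(\mathsf Z))(I+t'\mathsf S\mathsf Z)=I+(t+t')\mathsf S\mathsf Z,\qquad \mathcal F_t(\mathcal F_{t'}(\mathsf Z))=\mathcal F_{t+t'}(\mathsf Z),\tag{8}
$$
$$
((\mathcal F_t(\mathsf Z)-\mathcal F_t(\mathsf Z'))X,X)=\big((\mathsf Z-\mathsf Z')(I+t\mathsf S\mathsf Z)^{-1}X,\ (I+t\mathsf S\mathsf Z')^{-1}X\big).\tag{9}
$$

**Lemma 2.2.** *Let $t\ge0$. Let $\mathsf P\ge0$ and $\mathsf Q$ be real self-adjoint operators such that $\Xi=I+t\mathsf E^*\mathsf Q\mathsf E$ is uniformly positive. Let $\mathsf Z=z\mathsf P+\mathsf Q$ with $\operatorname{Re}z\ge0$. Then $I+t\mathsf S\mathsf Z$ is invertible, and*
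$$
v+\mathsf E^*\mathsf Z(X+t\mathsf Ev)=0\tag{10}
$$
*has the unique solution $v=-\mathsf E^*\mathcal F_t(\mathsf Z)X$. Put*
$$
\Psi=\mathsf P^{1/2}(I+t\mathsf S\mathsf Q)^{-1},\qquad\Pi=t\,\mathsf P^{1/2}\mathsf E\,\Xi^{-1}\mathsf E^*\mathsf P^{1/2}\ge0 .
$$
*Then $X^+=X+t\mathsf Ev$ equals $(I+t\mathsf S\mathsf Z)^{-1}X$, and*
$$
\mathsf P^{1/2}X^+=(I+z\Pi)^{-1}\Psi X,\tag{11}
$$
$$
(\mathsf QX^+,X^+)+t(v,v)=(\mathcal F_t(\mathsf Q)X,X)+z^2(\Pi(I+z\Pi)^{-2}\Psi X,\Psi X),\tag{12}
$$
$$
\mathcal F_t(\mathsf Z)=\mathcal F_t(\mathsf Q)+z\Psi^*(I+z\Pi)^{-1}\Psi.\tag{13}
$$
*If $t>0$ and $z,X$ are real, then $v$ uniquely minimizes $(\mathsf ZX^+,X^+)+t|v|^2$, and the minimum is $(\mathcal F_t(\mathsf Z)X,X)$.*

*Proof.* The Hermitian part of $I+t\mathsf E^*\mathsf Z\mathsf E$ is at least $\Xi$. Hence this operator is invertible, and so is $I+t\mathsf E\mathsf E^*\mathsf Z$. Equation (10) says $v=-\mathsf E^*\mathsf ZX^+$. It follows that $(I+t\mathsf S\mathsf Z)X^+=X$ and
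$$
(\mathsf ZX^+,X^+)+t(v,v)=(\mathsf ZX^+,X)=(\mathcal F_t(\mathsf Z)X,X).
$$
In the real case, (10) is the first-order condition of a uniformly convex problem.

Let $v^0$ be the solution for $z=0$. Subtracting the two equations gives $\Xi(v-v^0)=-z\mathsf E^*\mathsf PX^+$. Applying $t\mathsf P^{1/2}\mathsf E\,\Xi^{-1}$ gives $\mathsf P^{1/2}X^+-\Psi X=-z\Pi\mathsf P^{1/2}X^+$, which is (11).

The left side of (12) is quadratic in $v$ and stationary at $v^0$. It therefore equals its value at $v^0$ plus
$$
t(\Xi(v-v^0),v-v^0)=z^2(\Pi\mathsf P^{1/2}X^+,\mathsf P^{1/2}X^+).
$$
This proves (12). Adding $z(\mathsf PX^+,X^+)$ proves (13). ∎

Set $\mathsf P_N=\mathcal P$ and $\mathsf Q_N=\mathcal Q$. Let $\Psi_i,\Pi_i$ be the operators of Lemma 2.2 for $(\mathsf P_i,\mathsf Q_i)$ and $t=h$, and define
$$
\begin{aligned}
\mathsf P_{i-1}&=\Psi_i^*\,\mathbf E[(I+\alpha_i\Pi_i)^{-2}]\,\Psi_i,\\
\mathsf Q_{i-1}&=\mathcal F_h(\mathsf Q_i)+\Psi_i^*\,\mathbf E[\alpha_i^2\Pi_i(I+\alpha_i\Pi_i)^{-2}]\,\Psi_i .
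\end{aligned}\tag{14}
$$
By (11), the number $\iota_i=\ell\|\Pi_i\|/(1+\ell\|\Pi_i\|)$ measures the influence of follower $i$ on the leader's cost. The first bound on $\iota_i$ below does not depend on the model.

**Lemma 2.3.** *The recursion (14) is well defined, and $I+t\mathsf E^*\mathsf Q_i\mathsf E$ is uniformly positive for $0\le t\le ih$. Moreover, for $1\le i\le N$,*
$$
\iota_i\le\frac1i+\frac1{N+1-i}\qquad\text{and}\qquad\iota_i\le\frac KN .
$$

*Proof.* See Appendix B. ∎

**Proposition 2.4.** *For every $N$, Problem 1.1 has a unique solution. It satisfies*
$$
\mathcal M_i(\alpha,u_0,\dots,u_{i-1})=-\mathsf E^*\mathcal F_h(\alpha\mathsf P_i+\mathsf Q_i)X_{i-1}+w_i(\alpha),\tag{15}
$$
$$
V_N(a;u_0)=((a\mathsf P_0+\mathsf Q_0)X_0,X_0)+h\sum_i\mathbf E\,\mathcal I_i^a(w_i(\alpha_i)).\tag{16}
$$

*Proof.* We show by downward induction that the followers after $i$ must use (15), and that for every $a$ and every $X_i$,
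$$
\mathbf E\Big[((a\mathcal P+\mathcal Q)X_N,X_N)+h\sum_{j>i}|v_j|^2\Big]=((a\mathsf P_i+\mathsf Q_i)X_i,X_i).
$$
This is trivial for $i=N$. If it holds for $i$, then by (7) follower $i$ with weight $\alpha$ minimizes
$$
((\alpha\mathsf P_i+\mathsf Q_i)X_i,X_i)+h|v_i|^2+h\mathcal I_i^\alpha(w_i).
$$
Lemma 2.2 gives the unique minimizer (15), which is continuous in all its arguments. Substituting it, using (11) and (12), and averaging over $\alpha_i$ gives the claim for $i-1$. This proves (16).

Finally, $V_N(\alpha_0;\cdot)$ is a continuous quadratic functional bounded below by $\alpha_0\delta\|u_0\|_{L^2}^2$. It is therefore uniformly convex and has a unique minimizer. ∎

### 2.3. The consistency condition with a complex weight

For $\operatorname{Re}z\ge0$, let $V(z;u_0)=c_*+(\mathcal F_1(z\mathcal P+\mathcal Q)X_0,X_0)$. For real $a\ge0$, Lemma 2.2 gives
$$
V(a;u_0)=c_*+\min_{v\in H}\{a\Phi_0(u_0,v)+\Phi_1(u_0,v)\}.
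$$
The right side of (7) is minimized with all $v_i$ equal, so
$$
V_N^*(a;u_0)=V(a;u_0)-c_*+h\sum_i\min\mathcal I_i^a=V(a;u_0)+O(h).\tag{17}
$$
Thus $V(a;u_0)$ is the limiting optimal cost of a unanimous team. By (13) and the spectral theorem,
$$
V(z;u_0)=c_*+\min_v\Phi_1(u_0,v)+\int\frac{z}{1+z\lambda}\,\mu(d\lambda),\tag{18}
$$
where $\mu$ is the spectral measure of $\Pi$ at $\Psi X_0$, with $\Pi,\Psi$ formed from $(\mathcal P,\mathcal Q)$ and $t=1$. It is a finite positive measure with compact support in $[0,\infty)$. In particular, $V(\cdot\,;u_0)$ is the analytic continuation of the unanimous optimal cost to $\operatorname{Re}z>0$.

For $\tau\in[0,1]$, let $\mathsf Z(\tau)=\mathcal F_\tau(\zeta\mathcal P+\mathcal Q)$. Since $I+\tau\mathsf E^*\mathcal Q\mathsf E\ge cI$, this is a smooth function of $\tau$. Suppose that a fraction $\tau$ of the followers has yet to announce, and that the others have contributed $s\in H$ to $v^{(N)}$. The CC system is
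$$
\left\{\begin{aligned}
&d\mathbf x=[\mathbf A\mathbf x+\mathbf B_0u_0+\mathbf B(s+\tau v)]dt+\mathbf DdW_0,\qquad\mathbf x(0)=(\xi_0,\hat\xi),\\
&dk=-[\mathbf A^Tk+\zeta\Gamma_0^TQ_0(\Gamma_0\mathbf x-\eta_0)+\Gamma_1^TQ(\Gamma_1\mathbf x-\eta)]dt+\beta\,dW_0,\\
&k(T)=\zeta\hat\Gamma_0^TG_0(\hat\Gamma_0\mathbf x(T)-\hat\eta_0)+\hat\Gamma_1^TG(\hat\Gamma_1\mathbf x(T)-\hat\eta),\\
&dy=[Ay+B((1-\tau)v-s)]dt,\qquad y(0)=0,\\
&dp=-[A^Tp+Qy]dt+\beta'dW_0,\qquad p(T)=Gy(T),\\
&v=-R^{-1}(\mathbf B^Tk+B^Tp).
\end{aligned}\right.\tag{19}
$$
The unknowns are complex, $\mathcal G^0_t$-adapted and square integrable. For $\tau=1$ and $s=0$ we have $y=p=0$, and (19) is the followers' CC system of [11] with $\alpha$ replaced by $\zeta$.

## 3. The limiting control problem for the leader

Define
$$
\Lambda(a)=\frac{(a+|\zeta|)^2}{2a(\bar\alpha+|\zeta|)}=1+\frac{|\zeta-a|^2}{2a(\bar\alpha+|\zeta|)} .
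$$

**Lemma 3.1.** *For all $a>0$ and $u_0\in H$,*
$$
V(a;u_0)\le[V(\zeta;u_0)]_a\le\Lambda(a)V(a;u_0).\tag{20}
$$
*The same holds with $V-c_*$ in place of $V$. Moreover, $[V(\zeta;u_0)-c_*]_0\ge0$.*

*Proof.* The constant terms in (18) are nonnegative and unchanged by $[\cdot]_a$. For the integrand,
$$
\Big[\frac{\zeta}{1+\zeta\lambda}\Big]_a=\frac{a+|\zeta|^2\lambda}{|1+\zeta\lambda|^2}=\frac{a}{1+a\lambda}\Big(1+\frac{|\zeta-a|^2\lambda}{a|1+\zeta\lambda|^2}\Big).
$$
The first equality also holds for $a=0$. It remains to note that
$$
|1+\zeta\lambda|^2=1+2\bar\alpha\lambda+|\zeta|^2\lambda^2\ge2(\bar\alpha+|\zeta|)\lambda .\qquad∎
$$

**Problem 3.2.** Minimize $[V(\zeta;u_0)]_{\alpha_0}$ over $u_0\in\mathcal U_0$.

By (20), this continuous quadratic functional is at least $\alpha_0\delta\|u_0\|^2_{L^2}$. Hence it is uniformly convex and has a unique minimizer $u_0^*$. The leader's CC system is (19) with $\tau=1$ and $s=0$, together with
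$$
u_0=-(\alpha_0R_0)^{-1}\mathbf B_0^T[k]_{\alpha_0}.\tag{21}
$$

## 4. Well-posedness of the CC systems

Neither system needs a determinant condition or a short horizon.

**Proposition 4.1.** *(i) For $\tau\in[0,1]$ and $X=(u_0,s,1)$, system (19) has a unique solution, and $v=-\mathsf E^*\mathsf Z(\tau)X$.*

*(ii) The leader's CC system has a unique solution, and its control is $u_0^*$.*

*Proof.* (i) Fix a complex $v$ and put $b=s+\tau v$. The forward equations, and then the linear backward equations, have unique solutions. For $u',v'\in H$, Itô's formula gives
$$
\tfrac12\,\mathrm d(\zeta\Phi_0+\Phi_1)(u_0,b)[u',v']=\mathbb E\int_0^T\big[(\zeta R_0u_0+\mathbf B_0^Tk)^Tu'+(Rb+\mathbf B^Tk)^Tv'\big]dt,\tag{22}
$$
$$
(v-b,v')=\mathbb E\int_0^T(R(v-b)+B^Tp)^Tv'\,dt,
$$
where $\mathrm d$ denotes the Fréchet differential. Take $u'=0$ and add the two identities. By the definition of $\mathcal P$ and $\mathcal Q$,
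$$
\big(v+\mathsf E^*(\zeta\mathcal P+\mathcal Q)(X+\tau\mathsf Ev),\,v'\big)=\mathbb E\int_0^T(Rv+\mathbf B^Tk+B^Tp)^Tv'\,dt .
$$
So the last line of (19) is equivalent to (10), and Lemma 2.2 applies.

(ii) For a given $u_0$, let $(v,k)$ come from (i) with $\tau=1$ and $s=0$. Then $\mathsf Z(1)X_0=(\zeta\mathcal P+\mathcal Q)(u_0,v,1)$. Hence half the derivative of $V(\zeta;\cdot)$ in the direction $u'$ is (22) with $v'=0$. Applying $[\cdot]_{\alpha_0}$ shows that (21) is the first-order condition of Problem 3.2. Its only solution is $u_0^*$. ∎

## 5. Asymptotic equilibrium and the loss of social optimality

Put $\mathsf Z_i=\zeta\mathsf P_i+\mathsf Q_i$ and
$$
\rho_i=\varepsilon^2(1+\varepsilon)\iota_i^2,\qquad r_N=\sum_{i=1}^N\rho_i,\qquad\Delta_N=r_Ne^{r_N}.
$$
Since $4\sum_{i\ge1}i^{-2}<7$, Lemma 2.3 gives
$$
r_N\le r:=7\varepsilon^2(1+\varepsilon)\quad\text{in every model},\qquad \Delta_N=O(1/N)\quad\text{in each fixed model}.\tag{23}
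$$
The next estimate is the main step.

**Proposition 5.1.** *Assume (A1)–(A4). For all $N$, all $0\le j\le N$ and all real $X\in\mathbb X$,*
$$
\big|(\mathsf Z_jX,X)-(\mathsf Z(1-jh)X,X)\big|\le\Delta_N\operatorname{Im}(\mathsf Z(1-jh)X,X).\tag{24}
$$

*Proof.* *Step 1: one follower.* We have the identity
$$
\frac{\zeta+\alpha^2\lambda}{(1+\alpha\lambda)^2}-\frac{\zeta}{1+\zeta\lambda}=\frac{\lambda(\alpha-\zeta)^2}{(1+\alpha\lambda)^2(1+\zeta\lambda)} .
$$
Together with (13) and (14), it gives
$$
\mathsf Z_{i-1}-\mathcal F_h(\mathsf Z_i)=\Psi_i^*\varphi(\Pi_i)(I+\zeta\Pi_i)^{-1}\Psi_i,\qquad\varphi(\lambda)=\lambda\,\mathbf E\frac{(\alpha_i-\zeta)^2}{(1+\alpha_i\lambda)^2}.\tag{25}
$$
Because $\mathbf E(\alpha_i-\zeta)^2=0$, we may subtract any constant from the factor $(1+\alpha_i\lambda)^{-2}$ in $\varphi$. On $[\ell,L]$, this factor stays within $(L-\ell)\lambda/(1+\ell\lambda)^3$ of the midpoint of its range. Also $\mathbf E|\alpha_i-\zeta|^2=2\sigma^2\le\sigma(L-\ell)$. Hence
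$$
|\varphi(\lambda)|\le\frac{\sigma(L-\ell)^2\lambda^2}{(1+\ell\lambda)^3}.
$$
Let $\chi(\lambda)=(\mathbf E(1+\alpha_i\lambda)^{-2})^{1/2}$. Then $\chi(\lambda)\ge\ell/(L(1+\ell\lambda))$, and so
$$
|\varphi|\le\sigma\rho_i\chi\quad\text{on the spectrum of }\Pi_i.\tag{26}
$$

*Step 2: replacement.* For $j\le i\le N$, define
$$
\nu_i=(\mathcal F_{(i-j)h}(\mathsf Z_i)X,X),\qquad Y_i=(I+(i-j)h\,\mathsf S\mathsf Z_i)^{-1}X .
$$
The inverses exist by Lemmas 2.2 and 2.3. In $\nu_i$, followers $j+1,\dots,i$ have been replaced by followers with weight $\zeta$. The left side of (24) is $|\nu_j-\nu_N|$. Applying (9) to $\mathsf Z_i$ and its complex conjugate gives
$$
\gamma_i:=\sigma^{-1}\operatorname{Im}\nu_i=(\mathsf P_iY_i,\bar Y_i)=|\mathsf P_i^{1/2}Y_i|^2 .
$$
By (14), we also have $\gamma_{i-1}=|\chi(\Pi_i)\Psi_iY_{i-1}|^2$ for $i>j$.

Let $i>j$ and $t=(i-1-j)h$, and put $Y'=(I+t\mathsf S\mathcal F_h(\mathsf Z_i))^{-1}X$. By (8),
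$$
\nu_i=(\mathcal F_t(\mathcal F_h(\mathsf Z_i))X,X),\qquad Y_i=(I+h\mathsf S\mathsf Z_i)^{-1}Y'.
$$
Thus (11) gives $(I+\zeta\Pi_i)^{-1}\Psi_iY'=\mathsf P_i^{1/2}Y_i$. Now (9) and (25) yield
$$
\nu_{i-1}-\nu_i=\big(\varphi(\Pi_i)\Psi_iY_{i-1},\ \mathsf P_i^{1/2}Y_i\big).
$$
By (26) and the Cauchy–Schwarz inequality,
$$
|\nu_{i-1}-\nu_i|\le\sigma\rho_i\sqrt{\gamma_{i-1}\gamma_i}.\tag{27}
$$

*Step 3: summation.* Taking imaginary parts in (27) gives $|\gamma_{i-1}-\gamma_i|\le\rho_i\sqrt{\gamma_{i-1}\gamma_i}$. If one of these two numbers vanishes, so does the other. Otherwise, the inequality $|\log x|\le|x-1|/\sqrt x$ gives $\gamma_{i-1}\le e^{\rho_i}\gamma_i$. Hence $\gamma_i\le e^{r_N}\gamma_N$ for all $i$. Summing (27) gives $|\nu_j-\nu_N|\le r_Ne^{r_N}\sigma\gamma_N$, which is (24). ∎

We now give the main results.

**Theorem 5.2.** *Assume (A1)–(A4), and let $N\to\infty$ in a fixed model.*

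*(i) For every announcement $u_0$, the followers' equilibrium responses satisfy*
$$
\zeta\,\mathbf E\mathcal J_0+\frac1N\sum_{i=1}^N\mathbf E\mathcal J_i=V(\zeta;u_0)+O\Big(\frac{1+|u_0|^2}N\Big).
$$
*In particular, $\mathbf E\mathcal J_0\to\sigma^{-1}\operatorname{Im}V(\zeta;u_0)$ and $V_N(\bar\alpha;u_0)\to\operatorname{Re}V(\zeta;u_0)$.*

*(ii) If $v$ solves (19) with $\tau=1-i/N$ and $s=s_{i-1}$, then*
$$
\mathcal M_i(\alpha,u_0,\dots,u_{i-1})=[v]_\alpha+w_i^*+O(|X_{i-1}|/N).
$$

*(iii) $|u_0^N-u_0^*|=O(1/N)$ and $V_N(\alpha_0;u_0^N)=[V(\zeta;u_0^*)]_{\alpha_0}+O(1/N)$.*

*Proof.* The real and imaginary parts of $\mathsf Z_j-\mathsf Z(1-jh)$ are self-adjoint, and $\mathsf Z(\cdot)$ is bounded. So (23) and (24) give
$$
\max_j\|\mathsf Z_j-\mathsf Z(1-jh)\|\le Kh.\tag{28}
$$
Part (i) follows from (16), (28) and Lemma 2.1(ii), since $\mathcal I_i^a$ is affine in $a$.

By (28), the operators $\alpha\mathsf P_i+\mathsf Q_i=[\mathsf Z_i]_\alpha$ are uniformly bounded. Therefore
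$$
\mathcal F_h(\alpha\mathsf P_i+\mathsf Q_i)=[\mathsf Z(1-ih)]_\alpha+O(h).
$$
Part (ii) follows from (15), Proposition 4.1 and Lemma 2.1(ii).

For (iii), the bound $\alpha_0\delta\|u_0^N\|^2_{L^2}\le V_N(\alpha_0;0)\le K$ shows that $u_0^N$ is bounded. By (16) and (28), the gradient of the functional in Problem 3.2 at $u_0^N$ is $O(h)$. Uniform convexity gives $|u_0^N-u_0^*|=O(h)$, and (i) gives the estimate for the value. ∎

Write $V_N^{eq}=V_N(\alpha_0;u_0^N)$ and $V_N^{opt}=\inf_{u_0}V_N^*(\alpha_0;u_0)$. Both converge as $N\to\infty$, by Theorem 5.2 and (17).

**Theorem 5.3.** *Assume (A1)–(A4).*

*(i) In every model,*
$$
\lim_{N\to\infty}V_N^{eq}\le\frac{(\alpha_0+|\zeta|)^2}{2\alpha_0(\bar\alpha+|\zeta|)}\,\lim_{N\to\infty}V_N^{opt}.
$$
*For every $\alpha_0$ and every law allowed by (A4), there is a scalar model in which equality holds and both limits are positive.*

*(ii) If $\alpha_0\in[\ell,L]$, then in every model and for every $N\ge1$,*
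$$
V_N^{eq}\le\Big(1+\frac{\varepsilon^2}4\Big)\big(1+\varepsilon re^{r}\big)V_N^{opt},\qquad r=7\varepsilon^2(1+\varepsilon).
$$

*Proof.* (i) The two limits are $\min_{u_0}[V(\zeta;u_0)]_{\alpha_0}$ and $\min_{u_0}V(\alpha_0;u_0)$. The inequality follows from (20).

For equality, take
$$
n=m=d=T=1,\quad B=R_0=R=\hat\Theta_0=1,\quad G_0=g=1/|\zeta|,\quad\xi_0=1,\quad\xi_i=0,\tag{29}
$$
with all other coefficients zero. Then $c_*=0$ and
$$
\Phi_0=\|u_0\|_{L^2}^2+g\,\mathbb E\Big(1-\int_0^1v\,dt\Big)^2,\qquad\Phi_1=\|v\|_{L^2}^2 .
$$
Minimizing for real $z$ and continuing analytically gives $V(z;u_0)=z\|u_0\|^2_{L^2}+zg/(1+zg)$. The two limits are therefore $(1+\alpha_0g)/(2+2\bar\alpha g)$ and $\alpha_0g/(1+\alpha_0g)$. Their ratio is $\Lambda(\alpha_0)$.

(ii) Let $a=\alpha_0$. Since $|\zeta-a|^2=\mathbf E(\alpha_1-a)^2\le(L-\ell)^2$, we have $|\zeta-a|\le\varepsilon a$ and $\Lambda(a)\le1+\varepsilon^2/4$. Fix $u_0$ and put $\nu=V(\zeta;u_0)-c_*$. Lemma 3.1 gives $[\nu]_0\ge0$, so $a\sigma^{-1}\operatorname{Im}\nu\le[\nu]_a$. By (24) and Lemma 3.1,
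$$
\begin{aligned}
((a\mathsf P_0+\mathsf Q_0)X_0,X_0)&\le[\nu]_a+\frac{|\zeta-a|}{\sigma}\Delta_N\operatorname{Im}\nu\\
&\le(1+\varepsilon\Delta_N)\Lambda(a)\,(V(a;u_0)-c_*).
\end{aligned}
$$
Compare (16) with the first equality in (17), using this bound, (23) and Lemma 2.1(iii). The result follows on taking the infimum over $u_0$. ∎

The constant in (i) is smallest when the leader uses the root mean square weight $\alpha_0=|\zeta|=(\mathbf E\alpha_1^2)^{1/2}$. It then equals $2|\zeta|/(\bar\alpha+|\zeta|)<2$, however dispersed the weights are.

Now let the followers announce simultaneously after the leader. A *simultaneous equilibrium* is a family of Borel maps $\alpha\mapsto u_i(\alpha)\in\mathcal U_i$ with $\mathbf E\|u_i(\alpha_i)\|_{L^2}^2<\infty$, such that for almost every $\alpha$ the control $u_i(\alpha)$ minimizes $\mathbf E[\mathcal J_{soc}^\alpha\mid\alpha_i=\alpha]$ given the other maps.

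**Theorem 5.4.** *Assume (A4). For every $\kappa\ge1$ there is a scalar model with the following property. For all $N\ge\kappa$ and all $u_0$, a simultaneous equilibrium exists, and every such equilibrium satisfies*
$$
\frac1N\mathbf E\mathcal J_{soc}^{\alpha_0}\ge\frac{\kappa\sigma^2}{(1+L)^2(4+L)^2}\,V_N^{opt}>0 .
$$
*In particular, one may take $\kappa=N$.*

*Proof.* Modify (29) by setting $G_0=\kappa$, $G=1$ and $\hat\Theta=1-\sqrt\kappa$. With $Y=x^{(N)}(1)$,
$$
\mathcal J^\alpha_{soc}=\mathbb E\Big\{\alpha N\int_0^1u_0^2dt+\alpha N\kappa(1-Y)^2+N(\kappa-1)Y^2+\sum_{j=1}^N\Big(\int_0^1u_j^2dt+x_j(1)^2\Big)\Big\}.
$$
Since $x_j(1)=\int_0^1u_jdt$, the optimum is positive. The choice $u_0=0$, $u_j\equiv1$ gives $V_N^{opt}\le1+\kappa\le2\kappa$.

In an equilibrium, let $\theta_i(\alpha)=\mathbb Ex_i(1)$ when $\alpha_i=\alpha$, and let $b=h\sum_j\mathbf E\theta_j$. Perturbing $u_i(\alpha)$ by a constant gives
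$$
2\theta_i+\psi(\alpha)(\theta_i-\mathbf E\theta_i)-b=\kappa\big(\alpha-(1+\alpha)b\big),\qquad\psi(\alpha)=\frac{(1+\alpha)\kappa-1}N\in[0,1+L].\tag{30}
$$
For every real $b$, least squares gives
$$
\mathbf E\big(\alpha_i-(1+\alpha_i)b\big)^2\ge\frac{\sigma^2}{\mathbf E(1+\alpha_i)^2}\ge\frac{\sigma^2}{(1+L)^2}.
$$
Let $\vartheta=(h\sum_j\mathbf E\theta_j^2)^{1/2}$, so that $|b|\le\vartheta$. Taking $L^2$ norms in (30) and averaging over $i$ gives $(4+L)\vartheta\ge\kappa\sigma/(1+L)$. Jensen's inequality gives $h\,\mathbf E\mathcal J^{\alpha_0}_{soc}\ge2\vartheta^2$. The lower bound follows.

For existence, take the constant controls $u_i(\alpha)\equiv\theta(\alpha)$, where
$$
\theta(\alpha)=b+\frac{\kappa\alpha-(\kappa\alpha+\kappa+1)b}{2+\psi(\alpha)}
$$
and $b$ is the unique number for which the fraction has mean zero. Then (30) holds. At this profile, the gradient of each follower's convex cost is a constant process, and (30) says that it vanishes. ∎

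The complex weight does not depend on the weights being private. It also appears when they are known to all and well mixed along the hierarchy.

**Proposition 5.5.** *Assume (A1)–(A3), and fix $\alpha_0>0$ and $\zeta$ with positive real and imaginary parts. Let $\alpha_1,\dots,\alpha_N\in[\ell,L]$ be publicly known numbers, and put*
$$
d_N=\max_j\Big|h\sum_{i>j}(\alpha_i-\zeta)^2\Big| .
$$
*If $h+d_N$ is below a positive threshold depending only on the model, $\ell$, $L$ and $\zeta$, then the estimates of Theorem 5.2 hold with $1/N$ replaced by $1/N+d_N$.*

*Proof.* See Appendix C. ∎

If the weights are drawn as in (A4) and then published, the strong law of large numbers gives $d_N\to0$ almost surely.

## 6. Numerical example

Let $\alpha_i$ equal $1$ or $7$ with equal probabilities, so that $\zeta=4+3\mathrm i$. Take $\alpha_0=|\zeta|=5$ and the model (29). Then $u_0^N=0$ and $V_N^{opt}=1/2$. Backward induction reduces to $p_N=1/5$, $q_N=0$ and
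$$
p_{i-1}=\mathbf E\frac{p_i}{(1+hm_i)^2},\qquad q_{i-1}=\mathbf E\frac{q_i+hm_i^2}{(1+hm_i)^2},\qquad m_i=\alpha_ip_i+q_i .
$$
Here $\mathbf E\mathcal J_0=p_0$ and $h\sum_i\mathbf E\mathcal J_i=q_0$. The last column below comes from $V(\zeta;0)=\zeta/(5+\zeta)=(5+\zeta)/18$.

| $N$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| $5\,\mathbf E\mathcal J_0$ | 0.434 | 0.353 | 0.312 | 0.294 | $5/18\approx0.278$ |
| $h\sum_i\mathbf E\mathcal J_i$ | 0.184 | 0.234 | 0.258 | 0.269 | $5/18\approx0.278$ |
| $V_N^{eq}/V_N^{opt}$ | 1.236 | 1.175 | 1.141 | 1.125 | $10/9\approx1.111$ |

The error in the last row is roughly halved when $N$ doubles, in line with Theorem 5.2. The table also shows that $\Lambda(\alpha_0)$ bounds only the limit and can be exceeded at finite $N$.

## 7. Conclusion

Under (A1)–(A4), an order of announcements keeps the loss from disagreement bounded, whereas simultaneous announcements do not. In the limit, the followers' disagreement enters only through the complex weight $\bar\alpha+\mathrm i\sigma$. The limiting constant is sharp, but we do not claim this for the finite-$N$ constant. The proofs use open-loop announcements and a single disputed weight. Feedback strategies, and several leaders with separately disputed weights, remain open.

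## Appendix A. Proof of Lemma 2.1

The average $h\sum_j\mathcal J_j$ equals the cost (3) with $(x_i,u_i)$ replaced by $(x^{(N)},u^{(N)})$, plus
$$
h\sum_j\mathbb E\Big\{\int_0^T\big[\|x_j-x^{(N)}\|_Q^2+\|u_j-u^{(N)}\|_R^2\big]dt+\|x_j(T)-x^{(N)}(T)\|_G^2\Big\}.
$$
By linearity, every process in these costs and in (2) is the sum of a common part and $N$ individual parts. The common part contains the offsets and is driven by $(\xi_0,\hat\xi,W_0,u_0,v_1,\dots,v_N)$. The $i$th part is driven by $(\xi_i-\hat\xi,W_i,w_i)$.

Future increments of $W_0$ are independent of $\mathcal G_t^i$. Hence $\mathbb E[w_i(t)\mid\mathcal G_T^0]=\mathbb E[w_i(t)\mid\mathcal G_t^0]=0$ for almost every $t$. So the $i$th part is $\mathcal G_T^i$-measurable and has conditional mean zero given $\mathcal G^0_T$. The fields $\mathcal G_T^i$ are conditionally independent given $\mathcal G_T^0$, so all cross terms vanish.

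The common parts give the first three terms of (7). The $i$th part of $(x_j-x^{(N)},u_j-u^{(N)})$ is $(1_{\{i=j\}}-h)(y_i,w_i)$, and $\sum_j(1_{\{i=j\}}-h)^2=1-h$. The $i$th part of $(x_0,x^{(N)})$ is $h\mathbf z_i$, where
$$
d\mathbf z_i=(\mathbf A\mathbf z_i+\mathbf Bw_i)dt+\begin{pmatrix}0\\D\end{pmatrix}dW_i,\qquad\mathbf z_i(0)=(0,\xi_i-\hat\xi).
$$
Thus (7) holds with $\mathcal I_i^a=(1-h)\mathcal I_i+h(af_i+g_i)$, where
$$
\begin{aligned}
f_i&=\mathbb E\Big\{\int_0^T\|\Gamma_0\mathbf z_i\|_{Q_0}^2dt+\|\hat\Gamma_0\mathbf z_i(T)\|_{G_0}^2\Big\},\\
g_i&=\mathbb E\Big\{\int_0^T\big[\|\Gamma_1\mathbf z_i\|_{Q}^2+\|w_i\|_R^2\big]dt+\|\hat\Gamma_1\mathbf z_i(T)\|_{G}^2\Big\}.
\end{aligned}
$$
For $a\ge0$ we have $\mathcal I_i^a(w)\ge\delta\|w\|^2_{L^2}$, which gives uniform convexity.

For (ii), comparison with $w=0$ shows that $w_i(\alpha)$ is bounded, uniformly in $N$ and for $\alpha$ in bounded subsets of $[0,\infty)$. On bounded sets, $\mathcal I_i^\alpha-\mathcal I_i$ and its gradient are $O(h)$. Uniform convexity of $\mathcal I_i$ then gives $w_i(\alpha)=w_i^*+O(h)$. The two estimates for the values follow.

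For (iii), write $\mathcal I_i^a(w)=\mathfrak b_a((w,1),(w,1))$. Here $\mathfrak b_a=a\mathfrak b'+\mathfrak b''$, with $\mathfrak b',\mathfrak b''$ nonnegative symmetric bilinear forms on $H_i\times\mathbb R$. Let $U=(w_i(\alpha),1)$ and $U'=(w',0)$ with $w'\in H_i$. Optimality gives $\mathfrak b_\alpha(U,U')=0$. With $\varkappa=(a-\alpha)/(a+\alpha)$, we have
$$
\mathfrak b_a-\frac{2a}{a+\alpha}\mathfrak b_\alpha=\varkappa(a\mathfrak b'-\mathfrak b'').
$$
The Cauchy–Schwarz inequality now gives $\mathfrak b_a(U,U')^2\le\varkappa^2\mathfrak b_a(U,U)\mathfrak b_a(U',U')$. Hence
$$
\mathfrak b_a(U+U',U+U')\ge(1-\varkappa^2)\mathfrak b_a(U,U).
$$
Finally, $(1-\varkappa^2)^{-1}=1+(a-\alpha)^2/(4a\alpha)\le1+\varepsilon^2/4$. ∎

## Appendix B. Proof of Lemma 2.3

Let $\mathsf p_i=h\mathsf E^*\mathsf P_i\mathsf E$, $\mathsf q_i=h\mathsf E^*\mathsf Q_i\mathsf E$, $n_i=i+cN$ and $\beta_i=n_{i-1}/n_i$. We use repeatedly the identity
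$$
(I+h\mathsf S\mathsf Z)^{-1}\mathsf E=\mathsf E(I+h\mathsf E^*\mathsf Z\mathsf E)^{-1}.
$$

We first show by downward induction that $\mathsf q_i\ge-I/n_i$. For $i=N$, we have $\mathsf q_N\ge(c-1)I/N\ge-I/n_N$. If the bound holds for some $i\ge1$, then $I+\mathsf q_i\ge\beta_iI>0$, so the step (14) is defined. Since $\mathsf Q_{i-1}\ge\mathcal F_h(\mathsf Q_i)$,
$$
\mathsf q_{i-1}\ge\mathsf q_i(I+\mathsf q_i)^{-1}=I-(I+\mathsf q_i)^{-1}\ge-I/n_{i-1}.
$$
Consequently $I+t\mathsf E^*\mathsf Q_i\mathsf E\ge(1-i/n_i)I>0$ for $0\le t\le ih$.

Next, (11) and (14) give $\mathsf p_{i-1}=\mathbf E[\mathsf Y\mathsf p_i\mathsf Y]$, where
$$
0\le\mathsf Y=(I+\alpha_i\mathsf p_i+\mathsf q_i)^{-1}\le(\beta_iI+\ell\mathsf p_i)^{-1}.
$$
In particular $\mathsf Y^2\le\mathsf Y/\beta_i$. Using $\|\mathsf Y\mathsf p_i\mathsf Y\|=\|\mathsf p_i^{1/2}\mathsf Y^2\mathsf p_i^{1/2}\|$, we obtain
$$
\|\mathsf p_{i-1}\|\le\frac{\|\mathsf p_i\|}{\beta_i(\beta_i+\ell\|\mathsf p_i\|)} .
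$$
Put $\omega_i=n_i^2\|\mathsf p_i\|$, with the convention $1/0=\infty$. The last inequality becomes
$$
\frac1{\omega_{i-1}}\ge\frac1{\omega_i}+\ell\Big(\frac1{n_{i-1}}-\frac1{n_i}\Big).
$$
It follows that $\omega_i\le\omega_N\le KN$ and $1/\omega_i\ge\ell(N-i)/(n_in_N)$.

By the definition of $\Pi_i$, we have $\|\Pi_i\|\le\|\mathsf p_i\|/\beta_i=\omega_i/(n_in_{i-1})$. Since $n_{i-1}\ge cN$, the first bound on $\omega_i$ gives $\iota_i\le K/N$. The second gives
$$
\frac1{\iota_i}=1+\frac1{\ell\|\Pi_i\|}\ge1+\frac{n_{i-1}(N-i)}{n_N}=\frac{n_i(N+1-i)}{n_N}.
$$
Since $n_N\le n_i+(N+1-i)$ and $n_i\ge i$, we conclude that $\iota_i\le1/i+1/(N+1-i)$. ∎

## Appendix C. Proof of Proposition 5.5

Lemma 2.3, Proposition 2.4 and formula (25) hold, with the same proofs, when $\mathbf E$ is omitted. Let
$$
\mathsf D_i=\mathsf Z_i-\mathsf Z(1-ih),\qquad\hat{\mathsf P}_i=\frac{\operatorname{Im}\mathsf Z(1-ih)}{\operatorname{Im}\zeta}.
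$$
Then $\mathsf D_N=0$. Suppose that $\|\mathsf D_i\|\le1$ for all $i>j$. For these $i$, the operators $\mathsf P_i$ and $\mathsf Q_i$ are uniformly bounded. For small $h$, (25) therefore gives
$$
\mathsf Z_{i-1}=\mathcal F_h(\mathsf Z_i)+h(\alpha_i-\zeta)^2\mathsf P_i\mathsf S\mathsf P_i+O(h^2).
$$
By (8), $\mathsf Z(1-(i-1)h)=\mathcal F_h(\mathsf Z(1-ih))$. Subtracting yields
$$
\mathsf D_{i-1}=\mathsf D_i+h(\alpha_i-\zeta)^2\hat{\mathsf P}_i\mathsf S\hat{\mathsf P}_i+O(h\|\mathsf D_i\|+h^2).
$$
Since $\mathsf Z(\cdot)$ is smooth, the sequence $\hat{\mathsf P}_i\mathsf S\hat{\mathsf P}_i$ is bounded and has bounded total variation, uniformly in $N$. Summation by parts gives
$$
\|\mathsf D_{j'}\|\le K(h+d_N)+Kh\sum_{i>j'}\|\mathsf D_i\|,\qquad j\le j'\le N.
$$
Gronwall's inequality yields $\|\mathsf D_j\|\le Ke^K(h+d_N)$. This is at most $1$ when $h+d_N$ is small, so the induction continues down to $j=0$. Hence (28) holds with $h+d_N$ in place of $h$, and the rest of the proof of Theorem 5.2 is unchanged. ∎
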